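# Optimal Learning under Hybrid Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often contain noisy features and noisy labels at once, while the learned classifier is used on clean data. We determine, up to constant factors in the exponent, how many such examples are needed to learn a binary linear classifier with margin. One formula covers every level of bounded instance-dependent label noise and every known feature noise that is a mixture of centered Gaussians, including Gaussian, Laplacian and sparse gross noise. It shows that the two noises amplify each other. For Gaussian noise of level $\sigma$ and margin $\gamma$, a fixed accuracy costs $\exp(\Theta((\sigma/\gamma)^{2/3}))$ examples when labels are correct or symmetrically flipped. Any fixed positive rate of instance-dependent flips raises this to $\exp(\Theta((\sigma/\gamma)^{2}))$, even for features of rank one. The upper bounds come from a method called "**B**and-**L**imited **D**econvolution" (BLD), which has a one-pass variant with the optimal exponent in its running time. We also show that disjunctions in $d$ variables need only polynomially many examples under either noise alone, but $\exp(\Theta(d^{1/3}))$ under both.

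## 1 Introduction

Sensors perturb features and annotators mislabel examples, often in the same dataset. Wei et al. [1] call this *hybrid noise*. They argue that it is harder than either of its parts, and they propose Feature and Label Recovery (FLR), which fits a linear classifier to a low-rank reconstruction of the data. Their experiments add Gaussian or Laplacian noise to the training features, use symmetric or human label noise, and measure accuracy on clean test data.

Their generalization theorem concerns a different quantity, the loss on entries of the noisy label matrix. The questions behind the experiments therefore remain open. How many corrupted examples does a given clean accuracy require? Is hybrid noise harder for every method, or only for existing ones? Does low rank remove the difficulty?

This paper answers these questions for two classes separated by a margin $\gamma$. Table 1 shows the Gaussian case.

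**Table 1.** Optimal worst-case performance under $N(0,\sigma^2I)$ feature noise. All parameters other than the one tending to infinity are fixed.

| Training noise | Examples needed as $\sigma/\gamma\to\infty$ | Clean error as $n\to\infty$ |
|---|---|---|
| Labels only | independent of $\sigma$ | $n^{-\Theta(1)}$ |
| Features only | $\exp\Theta((\sigma/\gamma)^{2/3})$ | $\exp(-\Theta((\ln n)^{3/4}))$ |
| Features and symmetric flips | $\exp\Theta((\sigma/\gamma)^{2/3})$ | $\exp(-\Theta((\ln n)^{3/4}))$ |
| Features and instance-dependent flips | $\exp\Theta((\sigma/\gamma)^{2})$ | $\exp(-\Theta((\ln n)^{1/2}))$ |

The last row has a simple cause. Feature noise suppresses high frequencies, so a learner can only estimate losses of small bandwidth. With correct labels, the loss may be huge on the wrong side of the boundary, because the true classifier never pays it. This freedom greatly reduces the required bandwidth. A small number of instance-dependent flips takes it away.

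Our contributions are as follows.

- We give matching bounds on the exponent of the sample complexity, jointly in the feature noise law, margin, accuracy and label noise rate (Theorem 3).
- We give a one-pass algorithm with the same exponent, under the error criterion customary for efficient learning with bounded label noise (Theorem 1).
- We show that low rank makes Laplacian noise polynomially tractable but does not help against Gaussian noise (Corollaries 1 and 3).
- We exhibit a class that is polynomially learnable under each noise alone and exponentially hard under both (Theorem 4).

## 2 Related Work

### 2.1 Label Noise Learning

With clean features, bounded instance-dependent (Massart) noise costs about as many examples as symmetric noise [2]. Halfspaces can be learned efficiently to noisy-label error $\eta+\varepsilon$, where $\eta$ bounds the flip probability [3]. Statistical query lower bounds indicate that substantially better guarantees are hard [4]. For margin halfspaces, the efficient sample bounds under Massart noise now match those under symmetric noise [5, 6]. Our results show that feature noise separates the two models by a superpolynomial factor, regardless of computation.

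Our one-pass update is a band-limited version of the inverse-margin reweighting in [5, 6]. For symmetric flips we use the loss correction of [7].

### 2.2 Feature Noise Learning

Deconvolution rates depend on the decay of the characteristic function of the noise [8]. Loustau and Marteau [9] and Loustau [10] minimize deconvolved classification risks, an idea that we also use. Their rates assume smooth class densities, whereas our feature distribution is arbitrary apart from the margin. Cesa-Bianchi et al. [11] use unbiased gradients under unknown noise, but need several noisy copies of each example.

For Boolean data, conjunctions are learnable under uniform attribute noise [12], and several classes tolerate attribute noise together with symmetric label noise [13]. Recent work shows that erasing coordinates can make realizable margin learning exponentially expensive [14].

The closest techniques come from noisy population recovery [15, 16]. These works combine linear estimators, two-point lower bounds and complex analysis to obtain the complexity $\exp(\Theta(d^{1/3}))$. Our exponent $2/3$ is a continuous counterpart of theirs, and the lower bound in Theorem 4 adapts that phenomenon. One-sided approximation appears in reliable learning [17], and moment matching on a half-line in private learning [18]. To our knowledge, none of these works determines how instance-dependent label noise changes the cost of feature noise.

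## 3 The Proposed BLD

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\hat g(t)=\int g(u)e^{-itu}du$, and $\|\mu\|$ is the total variation norm of a signed measure.

### 3.1 Model Formulation

A clean example $(x,y)\in\mathbb R^d\times\{\pm1\}$ satisfies $yf^*(x)\ge1$ almost surely, for an unknown affine function $f^*(x)=w^*\cdot x+b^*$ with $\|w^*\|\le1/\gamma$. The clean error of a classifier $h$ is $\operatorname{err}(h)=\Pr[h(x)\ne y]$. We write $\operatorname{err}(f)$ for $\operatorname{err}(\operatorname{sign}f)$.

#### 3.1.1 Hybrid Noise Characterization

The learner sees $n$ independent copies of $(\tilde x,\tilde y)$. Given $x$, the label $\tilde y$ equals $-y$ with an unknown probability $\eta(x)\le\eta<1/2$, and equals $y$ otherwise. The label noise is *symmetric* if $\eta(x)$ is constant.

The observed feature is $\tilde x=x+\xi$, with $\xi$ independent of $(x,y,\tilde y)$. The law of $\xi$ is known and is a *Gaussian mixture*: given a random positive semidefinite matrix $\Sigma$, we have $\xi\sim N(0,\Sigma)$. This includes Gaussian noise with any covariance. It also includes independent Laplace, Student, symmetric stable or Bernoulli–Gaussian coordinates. Define
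$$\psi(u)=\mathbb Ee^{iu\cdot\xi}=\mathbb Ee^{-u^\top\Sigma u/2},\qquad \Psi(t)=\max_{\|u\|\le t}\ln\frac1{\psi(u)}.$$
The function $t\mapsto\psi(tu)$ is nonincreasing on $[0,\infty)$, and Jensen's inequality gives
$$\psi(tu)\ge\psi(u)^{t^2}\quad(t\ge1),\qquad \psi(tu)\le\psi(u)^{t^2}\quad(0\le t\le1).\tag{3.1}$$

Fix a target error $0<\varepsilon\le10^{-5}$ and put
$$\beta=1-2\eta,\qquad L=\ln\frac1{\beta\varepsilon},\qquad Q=\max\Big\{1,\frac{\ln(1/\eta)}L\Big\},\qquad \Psi_q=\Psi\Big(\frac L{\gamma q}\Big),$$
with $Q=\infty$ when $\eta=0$. The *hybrid noise exponent* is
$$\boxed{\ \Phi(\eta)=\min_{1\le q\le Q}\ \{Lq+\Psi_q\}.\ }\tag{3.2}$$

#### 3.1.2 The Band-Limited Loss

For $q\ge1$, set $p=\max\{1,q/8\}$ and $T=96L/q$. With $\operatorname{sinhc}z=\sinh(z)/z$, define
$$\kappa(u)=\operatorname{sinhc}\Big(\frac{3L}p\sqrt{(1-u)(u-1+p^2)}\Big),\qquad k=\frac{\kappa^4}{\int_0^1\kappa^4},\qquad S(u)=\int_u^1k.$$
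The function $\kappa$ is a shifted Fourier transform of the Kaiser window [19]. The loss $S$ is nonincreasing, with $S(0)=1$ and $S(1)=0$, and it is almost zero beyond $1$. A larger $q$ lowers its bandwidth $T$ but lets it grow to $e^{O(Lq)}$ on negative inputs.

Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For each $w$, define
$$\hat\lambda_w(t)=\frac{\chi(t/T)}{\psi(tw)},\qquad S_w=S*\lambda_w.$$
Lemma 2 shows that $\lambda_w$ is integrable and that $S_w$ removes the feature noise without bias. Thus, for $f(x)=w\cdot x+b$,
$$\hat{\mathcal R}(f)=\frac1n\sum_{j=1}^nS_w\big(\tilde y_jf(\tilde x_j)\big)\quad\text{has mean}\quad \mathcal R(f)=\mathbb ES\big(\tilde yf(x)\big).$$
Given a budget $K\ge0$, BLD minimizes $\hat{\mathcal R}$, to within $\delta=e^{-2L}$, over
$$\mathcal F=\{f:\ \psi(Lw/q)\ge e^{-K}\}.$$
The choice $K=\Psi_q$ ensures that $f^*\in\mathcal F$.

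### 3.2 Optimization

The objective is non-convex, so we also give a perceptron-type variant. In this subsection and Theorem 1 only, assume $\|x\|\le R$ and $\mathbb E\|\xi\|^2\le R^2$, where $R\ge\gamma$. Encode $f$ by $\theta=(w,b/R)$, and let $\mathcal K=\{\|w\|\le1/\gamma\}\times[-2/\gamma,2/\gamma]$.

**Algorithm 1 (one-pass BLD).** The inputs are $n$ noisy examples, $q\ge1$ and a step size $\alpha$. Start from $\theta_1=0$. For $j=1,\dots,n$, let $f=(w,b)$ correspond to $\theta_j$ and do the following.

1. Independently draw $\tau\sim U[0,1]$, $t\sim U[-T,T]$ and a sign $s$ with $\Pr[s=-1]=\eta$. Put $\omega=s\tau t\tilde y_j$.
2. Compute
$$g_j=\tilde y_j\operatorname{Re}\left[\frac{T\,\hat k(t)\,e^{it(1-\tau)+i\omega f(\tilde x_j)}}{\pi\,\psi(\omega w)}\left(\tilde x_j+i\frac{(\nabla\psi)(\omega w)}{\psi(\omega w)},\ R\right)\right].$$
3. Let $\theta_{j+1}$ be the Euclidean projection of $\theta_j+\alpha g_j$ onto $\mathcal K$.

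Output the classifier of a uniformly random one of $\theta_1,\dots,\theta_n$.

#### 3.2.1 Computational Complexity

Each step takes $O(d)$ arithmetic operations and one evaluation each of $\psi$, $\nabla\psi$ and the fixed univariate function $\hat k$. With the best $q$, Theorem 1 gives $O(d(R/\gamma)^2e^{C\Phi(\eta)})$ operations in total.

## 4 Theoretical Analyses

This section states the guarantees of BLD and the matching lower bound. The proofs are in the Appendix.

### 4.1 Convergence

**Theorem 1.** *Let $1\le q\le Q$ and $n\ge(R/\gamma)^2e^{C(Lq+\Psi_q)}$. With the step size given in Appendix A.2, the output $\hat h$ of Algorithm 1 satisfies*
$$\mathbb E\Pr[\hat h(x)\ne\tilde y]\le\eta+\beta\varepsilon.$$
*If $\eta(x)\equiv\eta$, then every $q\ge1$ is allowed and $\mathbb E\operatorname{err}(\hat h)\le\varepsilon$.*

Every classifier satisfies
$$\Pr[h(x)\ne\tilde y]\ge\mathbb E\eta(x)+\beta\operatorname{err}(h).\tag{4.1}$$
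Hence the algorithm also has expected clean error at most $3\varepsilon$ whenever $\eta\le\varepsilon$.

### 4.2 Generalization Bound

The next result controls the clean error at every noise rate. It needs no bound on $x$ and no moment of $\xi$.

**Theorem 2.** *Suppose that some $f^*\in\mathcal F$, of any norm, satisfies $yf^*(x)\ge1$ almost surely.*

1. *If $q\le Q$ and $n\ge d\,e^{C(Lq+K)}$, then BLD has expected clean error at most $\varepsilon$.*
2. *Suppose that the label noise is symmetric with an unknown rate at most $\eta$. Build $S$ and $\mathcal F$ from $L=\ln(1/\varepsilon)$ and any $q\ge1$. If $n\ge d\beta^{-2}e^{C(Lq+K)}$, then the variant of BLD in Appendix A.3 has expected clean error at most $\varepsilon$.*

### 4.3 Optimal Sample Complexity

Let $N$ be the least $n$ for which some learner has expected clean error at most $\varepsilon$ on every instance of Section 3.1. The learner may be randomized, may use unlimited computation, and may output any classifier. Let $N_{\rm sym}$ be the same quantity for symmetric label noise of unknown rate at most $\eta$.

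**Theorem 3 (main result).** *For all $d\ge1$, $\gamma>0$, $0<\varepsilon\le10^{-5}$, $0\le\eta<1/2$ and every Gaussian-mixture feature noise,*
$$c\,e^{c\Phi(\eta)}\le N\le d\,e^{C\Phi(\eta)},\qquad c\,e^{c\Phi(0)}\le N_{\rm sym}\le d\beta^{-2}e^{C\Phi(0)}.$$
*The lower bound on $N$ has two further properties.*

1. *For $\xi\sim N(0,\sigma^2I)$, it holds with the clean features on a known line through the origin and $\|x\|\le C(\gamma+\sigma\sqrt{\Phi(\eta)})$.*
2. *For $\eta\le1/4$, it holds even if the learner need only achieve $\mathbb E\Pr[\hat h(x)\ne\tilde y]\le\eta+\varepsilon$.*

These two properties hold simultaneously. Thus the exponent in Theorem 1 is also optimal up to a constant factor.

## 5 Results for Typical Noise Models

### 5.1 Gaussian Noise

**Corollary 1.** *For $\xi\sim N(0,\sigma^2I)$, up to absolute constant factors,*
$$\Phi(\eta)\asymp L+\Big(\frac{\sigma L^2}\gamma\Big)^{2/3}+\Big(\frac{\sigma L^2}{\gamma\max\{L,\ln(1/\eta)\}}\Big)^2.$$
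*The lower bound $ce^{c\Phi(\eta)}$ holds for clean feature matrices of rank one.*

This gives Table 1. A flip rate as small as a fixed power of $\varepsilon$ already has the full effect on the order of the exponent. No method, including FLR, has worst-case clean error polynomially small in $n$, even for rank-one data.

Gaussian noise produces the strongest possible interaction.

**Corollary 2.** *Let $\eta\le1/4$ and $L_0=\ln(1/\varepsilon)$. Every Gaussian-mixture noise satisfies*
$$\Phi(\eta)/L_0\le C\big(\Phi(0)/L_0\big)^3.$$
*For isotropic Gaussian noise and $\eta\ge\varepsilon$, the two sides have the same order.*

### 5.2 Laplacian Noise and Low Rank

For independent Laplace coordinates of variance $\sigma^2$, concavity gives $\Psi(t)=d\ln(1+\sigma^2t^2/(2d))$. Here the rank of the clean data is decisive.

**Corollary 3.** *Let $N_r$ be the sample complexity under this noise when $x$ lies in an unknown linear subspace of dimension $r\le d$. Let $\Phi_G$ be the Gaussian exponent of Corollary 1. Then*
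$$c\,e^{c\min\{r,\Phi_G\}}\le N_r\le d\,(\beta\varepsilon)^{-C}\Big(1+\frac{d\sigma^2L^2}{\gamma^2}\Big)^{Cr}.$$

For fixed rank the cost is polynomial. Once $r\ge\Phi_G$, Laplacian noise is as hard as Gaussian noise.

### 5.3 An Exponential Separation

Within a smaller class of linear classifiers, the gap can exceed the cube in Corollary 2. A *disjunction* labels $x\in\{0,1\}^d$ positive exactly when $x_j=1$ for some $j$ in an unknown set $J$.

**Theorem 4.** *Fix $0<\varepsilon\le10^{-5}$ and $7\varepsilon\le\eta\le1/4$. Let the feature noise have independent Gaussian or Laplace coordinates of variance one. As $d\to\infty$, the number of examples needed to learn disjunctions to expected clean error $\varepsilon$, under arbitrary distributions of $x$, is*

1. *$O(d)$ under instance-dependent label noise alone;*
2. *$O(d^3)$ under feature noise, alone or with symmetric flips of known rate at most $\eta$;*
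3. *$\exp(\Theta(d^{1/3}))$ under feature noise and instance-dependent label noise together.*

## 6 Conclusion

The exponent (3.2) describes the cost of hybrid noise for linear classification with margin. It confirms the thesis of [1] for instance-dependent flips, and shows that symmetric flips leave the exponent unchanged.

Several limitations remain. The bounds are worst-case, and the constants in the exponents are not sharp. The upper bounds treat two classes and a known feature noise law. For instance-dependent rates well above $\varepsilon$, our guarantee of clean error $\varepsilon$ is statistical, while the efficient algorithm guarantees noisy-label error $\eta+\varepsilon$.

## A Supplementary Material

### A.1 Preliminaries on the Loss

**Lemma 1.** *Let $L\ge5$, $q\ge1$, $\delta=e^{-2L}$ and $B=\int_{-\infty}^0k$. Then $k\ge0$, $\hat k$ vanishes outside $[-T,T]$, and*
$$\int_1^\infty k\le\delta,\qquad B\le\delta e^{L(q-1)}.$$
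*Consequently $-\delta\le S\le1+B$ and $\|k\|_1\le e^{Lq}$. If $q\le Q$, then $\eta B\le\delta$.*

*Proof.* Since $\operatorname{sinhc}$ is even and entire, $\kappa$ is entire of exponential type $3L/p$ and is real on $\mathbb R$. Let $I=[1-p^2,1]$. At distance $s$ outside $I$, the radicand is $-s(s+p^2)$, so $\kappa^2\le\min\{1,(9L^2s)^{-1}\}$. The integral of $\kappa^4$ over either side of $I$ is therefore at most $2/(9L^2)$.

Thus $k$ is bounded and integrable on $\mathbb R$, and has type at most $12L/p\le T$. The Paley–Wiener theorem gives the claim about $\hat k$.

On $[1/2,3/4]$ the radicand is at least $p^2/8$, so $\kappa\ge\operatorname{sinhc}L\ge e^{L/2}$. Hence $\int_0^1\kappa^4\ge e^{2L}/4$, and $k$ has mass at most $\delta$ on either side of $I$. On $I$ we have $\kappa^4\le e^{6Lp}$, so
$$B\le\delta\big(1+4(p^2-1)e^{6Lp}\big).$$
For $p=1$ this bound equals $\delta$. For $p>1$ we have $q=8p$, and the bound is at most $\delta e^{7Lp}\le\delta e^{L(q-1)}$. Finally, $\eta e^{L(q-1)}\le1$ when $q\le Q$. ∎

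**Lemma 2.** *For every $w$, we have $\|\lambda_w\|_1\le C\psi(2Tw)^{-3}$. Moreover, $\mathbb ES_w(u\pm w\cdot\xi)=S(u)$ for all $u\in\mathbb R$.*

*Proof.* We use Pólya's representation by triangle functions. Every function $h(t)=e^{-vt^2/2}$ with $v\ge0$ satisfies
$$\sup_{t>0}t|h'|\le1,\qquad\int_0^\infty|h'|\le1,\qquad\int_0^\infty t|h''|\le3.$$
These bounds pass to the mixture $h(t)=\psi(tw)$, which is smooth for $t>0$. Put $m=h(2T)$, $\chi_T(t)=\chi(t/T)$ and $F=\chi_T/h$. For $t>0$,
$$|F''|\le Cm^{-3}\big(|\chi_T''|+|\chi_T'||h'|+|h''|+|h'|^2\big),$$
so $\int_0^\infty s|F''(s)|\,ds\le Cm^{-3}$. Integration by parts gives
$$F(t)=\int_0^\infty(1-|t|/s)_+\,sF''(s)\,ds$$
for $t\ne0$, and continuity extends this to $t=0$. Each triangle $(1-|t|/s)_+$ is the Fourier transform of a Fejér probability density. This proves the norm bound.

Let $\pi_w$ be the law of $w\cdot\xi$, which is symmetric. The Fourier transform of $\lambda_w*\pi_w$ equals $1$ on $[-T,T]$, so $k*\lambda_w*\pi_w=k$. Thus $S*\lambda_w*\pi_w$ and $S$ have the same derivative. They also have the same limit at $+\infty$, because $\lambda_w*\pi_w$ has integral $1$. ∎

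### A.2 The Proof of Convergence (Theorem 1)

*The mean update.* Define
$$a(u)=\int_0^1k(1-\tau+\tau u)\,d\tau\ge0,\qquad \phi(u)=(1-\eta)a(u)+\eta a(-u).$$
A change of variables gives $(1-u)a(u)=S(u)$. Since $\mathbb E[\xi e^{iv\cdot\xi}]=-i\nabla\psi(v)$,
$$\mathbb E_\xi\left[\frac{e^{iv\cdot\tilde x}}{\psi(v)}\Big(\tilde x+i\frac{\nabla\psi(v)}{\psi(v)},\,R\Big)\right]=e^{iv\cdot x}(x,R).$$
Apply this with $v=\omega w$, and then average over $t,\tau,s$ by Fourier inversion. With $u=yf(x)$, we obtain
$$\mathbb E[g_j\mid\theta_j]=\mathbb E\big[\phi(\tilde yf(x))\,\tilde y\,(x,R)\big]=\mathbb E\big[W\,y\,(x,R)\big],$$
where
$$W=(1-\eta-\eta(x))\,a(u)+(\eta-\eta(x))\,a(-u)\ge0.$$

*Progress.* If $|b^*|>R/\gamma+1$, the clean label is constant and we may reduce $|b^*|$ to $R/\gamma+1$. So we may assume $\theta^*\in\mathcal K$. The margin condition gives
$$\big\langle\mathbb E[g_j\mid\theta_j],\theta^*-\theta_j\big\rangle\ge\mathbb E[W(1-u)].$$
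If $u\le0$, then $S(u)\ge1$, so $W(1-u)\ge1-\eta(x)-\eta$. If $u>0$, then $(1-u)a(-u)\ge-S(-u)\ge-(1+B)$, so
$$W(1-u)\ge-\delta-(\eta-\eta(x))(1+B)\ge\eta(x)-\eta-2\delta.$$
The last step holds if $q\le Q$, and for every $q$ if $\eta(x)\equiv\eta$. Given $x$, the noisy-label error is $\eta(x)$ when $u>0$, and at most $1-\eta(x)$ otherwise. Therefore
$$\big\langle\mathbb E[g_j\mid\theta_j],\theta^*-\theta_j\big\rangle\ge\Pr[\operatorname{sign}f(x)\ne\tilde y]-\eta-2\delta.\tag{A.1}$$

*Summation.* We have $|\hat k|\le e^{Lq}$, $\|\nabla\psi\|\le R$ and, by (3.1), $\psi(\omega w)\ge e^{-96^2\Psi_q}$. Hence $\mathbb E\|g_j\|^2\le G^2$ for $G=Re^{C(Lq+\Psi_q)}$. Projection does not increase the distance to $\theta^*$, so
$$2\alpha\langle g_j,\theta^*-\theta_j\rangle\le\|\theta_j-\theta^*\|^2-\|\theta_{j+1}-\theta^*\|^2+\alpha^2\|g_j\|^2.$$
Take $\alpha=3/(\gamma G\sqrt n)$, sum over $j$, and use $\|\theta^*\|\le3/\gamma$. By (A.1), the expected noisy-label error of a random iterate is at most $\eta+2\delta+3G/(\gamma\sqrt n)$. For the stated $n$, this is at most $\eta+3\delta\le\eta+\beta\varepsilon$. The last claim follows from (4.1). ∎

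### A.3 The Proof of the Generalization Bound (Theorem 2)

*Uniform deviation.* We can write
$$S_w(u)=S_w(+\infty)+\int\mathbf 1\{u\le s\}\,(k*\lambda_w)(s)\,ds.$$
Consequently $|\hat{\mathcal R}(f)-\mathcal R(f)|\le\|k\|_1\|\lambda_w\|_1\Delta_n$. Here $\Delta_n$ is the largest difference between empirical and true probabilities over all events $\{\tilde y(w\cdot\tilde x+b)\le s\}$.

These events are halfspaces in $(\tilde y\tilde x,\tilde y)$, so they have VC dimension at most $d+2$. A class of VC dimension $V$ has expected uniform deviation at most $C\sqrt{V/n}$ [20, Section 8.3]. For $f\in\mathcal F$, (3.1) gives $\psi(2Tw)\ge e^{-192^2K}$. Lemmas 1 and 2 now yield
$$\mathbb E\sup_{f\in\mathcal F}|\hat{\mathcal R}(f)-\mathcal R(f)|\le e^{C(Lq+K)}\sqrt{d/n}.\tag{A.2}$$

*Part 1.* Given $x$, the risk of $f$ is $(1-\eta(x))S(u)+\eta(x)S(-u)$, where $u=yf(x)$. For $f^*$, this is at most $\eta(x)(1+B)\le\eta(x)+\delta$. For any $f$, it is at least $\eta(x)-\delta$ if $u>0$, and at least $1-\eta(x)-\delta$ if $u\le0$. Thus
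$$\beta\operatorname{err}(f)\le\mathcal R(f)-\mathcal R(f^*)+2\delta.$$
For the stated $n$, the right side of (A.2) is at most $\delta$. The output therefore satisfies $\beta\,\mathbb E\operatorname{err}(\hat f)\le5\delta\le\beta\varepsilon$.

*Part 2.* Let $\rho\le\eta$ be the true flip rate. For $r\in[0,\eta]$, define
$$G_r(f)=(1-r)\mathcal R(f)-r\mathcal R(-f)=(1-r-\rho)\,\mathbb ES(u)+(\rho-r)\,\mathbb ES(-u),$$
and define $\hat G_r$ from $\hat{\mathcal R}$ by the first expression. Call $(r,f)\in[0,\eta]\times\mathcal F$ feasible if $\hat G_r(f)\le\beta\delta$. The learner returns a feasible pair whose $r$ is within $\beta\delta/(1+B)$ of the infimum over feasible pairs. If none exists, it returns any classifier.

By (A.2) and Markov's inequality, $|\hat G_r-G_r|\le\beta\delta$ uniformly with probability at least $1-\delta$. On this event $(\rho,f^*)$ is feasible, since $G_\rho(f^*)\le0$. So the returned pair has $r\le\rho+\beta\delta/(1+B)$ and $G_r(f)\le2\beta\delta$.

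Put $A=1-r-\rho\ge\max\{\beta,\rho-r\}$. If $r\le\rho$, then $(\rho-r)\mathbb ES(-u)\ge-A\delta$ because $S\ge-\delta$. If $r>\rho$, the same bound follows from $S\le1+B$. Also $\mathbb ES(u)\ge\operatorname{err}(f)-\delta$. Hence $A(\operatorname{err}(f)-2\delta)\le2\beta\delta$, so $\operatorname{err}(f)\le4\delta$. The expected error is at most $5\delta\le\varepsilon$. ∎

### A.4 The Proof of the Optimal Sample Complexity (Theorem 3)

The upper bounds are Theorem 2 with $K=\Psi_q$ and the best $q$. The lower bound on $N_{\rm sym}$ follows from the one on $N$ at $\eta=0$. It remains to bound $N$ from below.

We first construct a signed measure that avoids $(-2\gamma,2\gamma)$ but has the same low frequencies as the point mass $\delta_0$. Only its left part will require label noise, and that part is exponentially small.

**Lemma 3.** *Let $q\ge1$, let $J\ge1$ be an integer, and put $T_0=L/(42\gamma q)$. There is a real signed measure $\mu$ on $\{|t|\ge2\gamma\}$ with $\int e^{i\omega t}d\mu(t)=1$ for all $|\omega|\le T_0$, such that*
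$$\|\mu\|\le e^{L/2},\qquad|\mu|\big((-\infty,0)\big)\le e^{L/2-Lq},\qquad|\mu|\big(\{|t|>eJ/T_0\}\big)\le e^{L/2-J}.$$

*Proof.* Put $\zeta_0=\pi/(4q)$ and $h=2\gamma/(1-\cos\zeta_0)$. With $\operatorname{sinc}z=\sin(z)/z$, define on the strip $0\le\operatorname{Re}\zeta\le\pi$
$$z(\zeta)=h(\cos\zeta-\cos\zeta_0),\qquad H(\zeta)=\exp\Big(-2T_0h\sin\zeta-\frac{Lq\zeta}\pi\Big)\operatorname{sinc}\Big(\frac{T_0z(\zeta)}J\Big)^J.$$
The map $z$ sends the edge $\operatorname{Re}\zeta=0$ into $[2\gamma,\infty)$ and the edge $\operatorname{Re}\zeta=\pi$ into $(-\infty,-2\gamma]$. For $\zeta=a+ib$ in the strip,
$$|\operatorname{Im}z|=h\sin a\,|\sinh b|\le h\sin a\cosh b=\operatorname{Re}(h\sin\zeta).$$
Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, it follows that
$$|e^{i\omega z(\zeta)}H(\zeta)|\le e^{-Lqa/\pi}\qquad(|\omega|\le T_0).\tag{A.3}$$

A bounded analytic function on the strip, continuous up to its edges, equals its Poisson integral. Let $\varpi$ be harmonic measure at $\zeta_0$, a probability measure on the edges. As $z(\zeta_0)=0$,
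$$H(\zeta_0)=\int e^{i\omega z}H\,d\varpi\qquad(|\omega|\le T_0).$$
Let $\mu$ be the image of $H\,d\varpi/H(\zeta_0)$ under $z$. It has the required Fourier transform. It is real, because conjugation preserves $\varpi$ and the boundary values of $z$, while $H(\bar\zeta)=\overline{H(\zeta)}$.

We have $h\sin\zeta_0=2\gamma\cot(\zeta_0/2)\le16\gamma q/\pi$. Therefore
$$H(\zeta_0)\ge\exp\Big(-\frac{32L}{42\pi}-\frac L4\Big)\ge e^{-L/2}.$$
The first two mass bounds follow from (A.3) with $\omega=0$. The third follows because the sinc factor contributes at most $e^{-J}$ when $z$ is real and $|z|>eJ/T_0$. ∎

**Lemma 4.** *If a finite signed measure $\nu$ on $\mathbb R$ has $\hat\nu=0$ on $[-T_0,T_0]$, then $\|\nu*N(0,s)\|\le Ce^{-sT_0^2/16}\|\nu\|$ for all $s\ge0$.*

*Proof.* The claim is trivial if $sT_0^2\le1$. Otherwise rescale so that $s=1$ and $T_0>1$. Let $\hat r(t)$ be $e^{-t^2/2}$ times the piecewise linear function that is $0$ for $|t|\le T_0/2$ and $1$ for $|t|\ge T_0$. Then $\nu*N(0,1)=\nu*r$. Cauchy–Schwarz with the weight $1+u^2$, followed by Plancherel, gives
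$$\|r\|_1\le(\|\hat r\|_2^2+\|\hat r'\|_2^2)^{1/2}\le Ce^{-T_0^2/16}.\qquad∎$$

**Step 1: choice of $q$.** If $\Psi_1\le L$, take $q=1$. Otherwise, if $Q<\infty$ and $\Psi_Q\ge LQ$, take $q=Q$. In the remaining case, continuity gives $q\in(1,Q)$ with $\Psi_q=Lq$. In all cases,
$$\Phi(\eta)\le2\max\{L,\Psi_q\},\qquad\text{and}\qquad\Psi_q\le Lq\ \text{ if }q<Q.\tag{A.4}$$

Take $\mu$ from Lemma 3 with $J=\lfloor\Psi_q\rfloor+1$. Move its mass on $\{|t|>eJ/T_0\}$ to the point $2\gamma$. If $q<Q$, also move its mass on the negative half-line there. The resulting measure $\mu'$ has total mass $1$, and
$$\|\mu'\|\le e^{L/2},\qquad\|\mu'-\mu\|\le4e^{L/2-\Psi_q}.$$

**Step 2: two instances on the line.** Let $\mu'=\mu'_+-\mu'_-$ be the Jordan decomposition, and let $\vee$ denote reflection about $0$. Let $\ell$ be the reflection of $|\mu'|$ restricted to the negative half-line. Put $m=9e^{-L}=9\beta\varepsilon$ and
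$$\Lambda=\frac{m\eta}\beta\,\delta_0+me^{Lq}\ell+a_0\,\delta_{2\gamma}.$$
We specify two laws of $(t,\tilde y)$ by their measures on the labels $+$ and $-$:
$$A^+=m(\delta_0+\mu'_-)+\Lambda,\qquad B^+=m\mu'_++\Lambda,\qquad A^-=(B^+)^\vee,\qquad B^-=(A^+)^\vee.$$
Since $\mu'$ has total mass $1$, all four measures have the same mass. Apart from $a_0$, this mass is at most $2me^{L/2}+9\varepsilon<1/2$. Choose $a_0>0$ to make it $1/2$.

The true classifiers are $f_A^*(t)=t/\gamma+1$ and $f_B^*(t)=t/\gamma-1$. Both have the required margin, and on the support they disagree only at $0$. That point has mass $m/\beta=9\varepsilon$ and flip probability $\eta$ in each instance.

On $[2\gamma,\infty)$, the wrongly labeled measure is at most $m\ell$, and the correctly labeled measure is at least $me^{Lq}\ell$. If $q<Q$, then $\ell=0$ and there are no flips there. If $q=Q$, the flip probability is at most $e^{-LQ}\le\min\{\eta,\varepsilon\}$. Reflection gives the same bounds on $(-\infty,-2\gamma]$. So both instances are admissible.

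**Step 3: embedding in $\mathbb R^d$.** Since $\psi$ is nonincreasing along rays, there is a unit vector $v$ with $\psi(42T_0v)=e^{-\Psi_q}$. Put $P=I-vv^\top$ and $x=tv+\tau Z$, where $Z\sim N(0,P)$ is independent of $(t,\tilde y)$. Replace $t$ by $v\cdot x$ in the true classifiers.

Given $\Sigma$, the vector $\tau Z+\xi$ is Gaussian with covariance $\Sigma+\tau^2P$. Define
$$s_\tau=\inf_{u\cdot v=1}u^\top(\Sigma+\tau^2P)u.$$
Then $\Sigma+\tau^2P\succeq s_\tau vv^\top$, so this Gaussian has $N(0,s_\tau vv^\top)$ as a convolution factor. For $\tau>0$, a minimizer satisfies $\tau^2\|Pu\|^2\le v^\top\Sigma v$. Hence $s_\tau\to v^\top\Sigma v$ as $\tau\to\infty$. By dominated convergence and (3.1), we can fix $\tau$ with
$$\mathbb Ee^{-s_\tau T_0^2/16}\le2\psi(T_0v/\sqrt8)\le2e^{-c\Psi_q}.$$

We have $A^+-B^+=m(\delta_0-\mu')$, and $B^--A^-$ is its reflection. Apply Lemma 4 to $\nu=\delta_0-\mu$, conditionally on $\Sigma$. The total variation distance $\Delta$ between the two laws of $(\tilde x,\tilde y)$ then satisfies
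$$\Delta\le m\big(\|\mu'-\mu\|+C\|\nu\|e^{-c\Psi_q}\big)\le Ce^{-L/2-c\Psi_q}\le Ce^{-c\Phi(\eta)},$$
where the last step uses (A.4).

**Step 4: testing.** On the event $\{t=0\}$, which has probability $9\varepsilon$, the two instances have the same law of $x$ and opposite clean labels. So every classifier has $\operatorname{err}_A+\operatorname{err}_B\ge9\varepsilon$. Coupling the two samples gives, for every learner,
$$\mathbb E_A\operatorname{err}_A+\mathbb E_B\operatorname{err}_B\ge9\varepsilon(1-n\Delta).$$
Even expected error $4\varepsilon$ on both instances therefore requires $n\ge1/(9\Delta)\ge ce^{c\Phi(\eta)}$.

**Step 5: the two further properties.** If $\Sigma=\sigma^2I$, we can take $\tau=0$. The features then lie on a line and have norm at most $\max\{2\gamma,eJ/T_0\}$. In the first case of Step 1, this is at most $C\gamma$. In the other two cases, $1\le\Psi_q\le\Phi(\eta)$ by monotonicity of the two terms in (3.2), and $\Psi_q=(42\sigma T_0)^2/2$. Hence $J/T_0\le C\sigma\sqrt{\Phi(\eta)}$.

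For the second property, let $\eta\le1/4$. Use $m=9\varepsilon\le18e^{-L}$ and omit the atom at $0$ from $\Lambda$. The point $0$ still has mass $9\varepsilon$, and the estimates above still hold. All flip probabilities are now at most $\eta'$, where $\eta'=e^{-LQ}$ if $q=Q$ and $\eta'=0$ otherwise.

Flip each observed label once more, independently with probability $(\eta-\eta')/(1-2\eta')$. This does not increase $\Delta$, and all flip probabilities now lie in $[\eta-\varepsilon,\eta]$. By (4.1), expected noisy-label error $\eta+\varepsilon$ implies expected clean error at most $4\varepsilon$. Step 4 applies. ∎

### A.5 The Proofs of Corollaries 1–3

*Corollary 1.* Here $Lq+\Psi_q=Lq+\sigma^2L^2/(2\gamma^2q^2)$. This is at least a constant times each of the three stated terms, by $q\ge1$, the AM–GM inequality and $q\le Q$ respectively. For the reverse bound, take the point of $[1,Q]$ nearest to $(\sigma^2L/\gamma^2)^{1/3}$. The rank claim is property 1 of Theorem 3. ∎

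*Corollary 2.* Let $q_0$ attain $\Phi(0)$, so that $q_0\le\Phi(0)/L_0$. Since $L\le2L_0$, (3.1) gives
$$\Phi(\eta)\le L+\Psi(L/\gamma)\le2L_0+4q_0^2\,\Psi\Big(\frac{L_0}{\gamma q_0}\Big)\le\frac{6\,\Phi(0)^3}{L_0^2}.$$
In the Gaussian case with $\eta\ge\varepsilon$, Corollary 1 shows that both sides of the claimed inequality have order $1+\sigma^2L_0/\gamma^2$. ∎

*Corollary 3.* For the lower bound, place the instances of Theorem 3 in the first $r$ coordinates. The other observed coordinates are independent noise and carry no information. Now use $r\ln(1+s/r)\ge(\ln2)\min\{r,s\}$ in (3.2).

For the upper bound, minimize $\|w\|_1$ among vectors that define the same linear functional as $w^*$ on the unknown subspace. This is a linear program with $r$ equality constraints. A basic optimal solution has at most $r$ nonzero entries and satisfies $\|w\|_1\le\sqrt d/\gamma$. Hence
$$\ln\frac1{\psi(Lw)}\le r\ln\Big(1+\frac{d\sigma^2L^2}{\gamma^2}\Big).$$
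Apply Theorem 2 with $q=1$ and this value as $K$. ∎

### A.6 The Proof of the Exponential Separation (Theorem 4)

Constants here may depend on $\varepsilon$ and $\eta$. Write $h_J$ for the disjunction on the set $J$.

*Label noise alone.* Minimize the empirical error over the $2^d$ disjunctions. The excess noisy-label error of $h$ is at least $\beta\operatorname{err}(h)$. Hoeffding's inequality and a union bound show that $O(d)$ examples suffice.

*Feature noise with symmetric flips of known rate $\rho\ge0$.* We have
$$p_j:=\Pr[y=-1,\,x_j=1]=\tfrac12\,\mathbb E\Big[\tilde x_j\Big(1-\frac{\tilde y}{1-2\rho}\Big)\Big].$$
By Chebyshev's inequality, $O(d^3)$ examples estimate all $p_j$ to within $\varepsilon/(4d)$ with probability at least $1-\varepsilon/2$. Keep the indices whose estimate is at most $\varepsilon/(4d)$. On this event the kept set contains the target set, and its clean error is at most the sum of its $p_j$, which is at most $\varepsilon/2$.

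*Hybrid noise, upper bound.* Take $q=d^{1/3}$, and let $w$ be the indicator vector of $J$. Since $w\cdot x$ is a nonnegative integer, $S(w\cdot x)$ is within $\delta$ of $\mathbf 1\{h_J(x)=-1\}$. Moreover,
$$\Pr[h_J(x)\ne\tilde y]=\Pr[\tilde y=-1]+\mathbb E\big[\tilde y\,\mathbf 1\{h_J(x)=-1\}\big].$$
We therefore minimize the empirical mean of $\tilde yS_w(w\cdot\tilde x)$ over $J$. For both noises, $\ln(1/\psi(Lw/q))\le L^2d/(2q^2)$. Lemmas 1 and 2 give $|S_w|\le e^{O(d^{1/3})}$. By Hoeffding's inequality and a union bound, $e^{O(d^{1/3})}$ examples estimate all $2^d$ means to within $\delta$, with probability at least $1-\delta$. The expected clean error is then at most $4\delta/\beta+\delta\le\varepsilon$.

*Hybrid noise, lower bound.* Put $d'=d-1$, $D=\lfloor d'^{1/3}/10\rfloor$ and $M=4D^2$, and assume $D\ge1$. We use the standard polynomial argument for OR [21].

Let $\pi$ be a real polynomial of degree at most $D$, and let $U=\max_{[0,M]}|\pi|$. Markov's polynomial inequality gives $|\pi'|\le2D^2U/M=U/2$ on $[0,M]$. Every point of this interval is within distance $1$ of $\{1,\dots,M\}$, so
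$$|\pi(0)|\le U\le2\max_{l\in\{1,\dots,M\}}|\pi(l)|.$$
By Hahn–Banach, there is a signed measure $\mu$ on $\{1,\dots,M\}$ with $\|\mu\|\le2$ such that $\nu=\delta_0-\mu$ annihilates all polynomials of degree at most $D$.

Put $m=3\varepsilon$. In both instances, draw a weight $l$ from $m\delta_0+(1-m)|\mu|/\|\mu\|$. Let the first $d'$ coordinates of $x$ be a uniform vector of Hamming weight $l$, and set $x_d=1$. The labels are defined as follows.

- Instance A has target $\{1,\dots,d'\}$. The measure of weights observed with label $-1$ is $m(\delta_0+\mu_-)$.
- Instance B has target $\{1,\dots,d\}$. That measure is $m\mu_+$.

All flip probabilities are at most $m\|\mu\|/(1-m)\le7\varepsilon\le\eta$. The targets disagree exactly at weight $0$. For each observed label, the two weight measures differ by $\pm m\nu$.

Let $\varphi$ be the density of one noise coordinate, and put $r(z)=\varphi(z-1)/\varphi(z)-1$. Under $\varphi$, the function $r$ has mean zero and variance $V\le4$ for both noises. Given weight $l$, the first $d'$ observed coordinates have density
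$$\sum_{j=0}^{l}\frac{\binom lj}{\binom{d'}j}\,e_j\big(r(z_1),\dots,r(z_{d'})\big)$$
relative to pure noise, where $e_j$ is the $j$-th elementary symmetric polynomial. Under pure noise, these $e_j$ are orthogonal with squared norms $\binom{d'}jV^j$.

Integrate the density against $\nu$. The terms with $j\le D$ vanish, because $\binom lj$ is a polynomial of degree $j$ in $l$. Using $\|\nu\|\le3$, $\binom Mj/\binom{d'}j\le(M/d')^j$ and $\binom Mj\le(eM/j)^j$, the squared $L^2$ norm of the result is at most
$$9\sum_{D<j\le M}\frac{V^j\binom Mj^2}{\binom{d'}j}\le9\sum_{j>D}\Big(\frac{64eD^3}{d'}\Big)^j\le3\cdot4^{-D}.$$
So the two laws of one observation are within total variation distance $2^{-D}$. As in Step 4 of Appendix A.4, the two expected clean errors sum to at least $3\varepsilon(1-n2^{-D})$. Expected error $\varepsilon$ on both instances forces $n\ge2^D/3$. ∎
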